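# Minimax Gradient Estimation in POMDPs via Extrapolated Eligibility Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to universal constants, how accurately the gradient of the average reward of a POMDP can be estimated from one sample path. For $n$ hidden states, mixing time $\tau$ and path length $T$, with rewards and scores of unit size, the minimax mean squared error is of order

$$\min\Big\{G^2,\ \frac{\tau^2}{T}\min\big\{n,\ \log(2+TG^2/\tau^2)\big\}\Big\},\qquad G=\min\{n,\sqrt\tau\}.$$

The rate is attained by an extension of Baxter and Bartlett's GPOMDP algorithm that passes the eligibility trace through a cascade of filters and extrapolates the resulting estimates. It needs neither the mixing time nor any identifiability assumption. We also find the best constant, up to a universal factor, in their bound on the bias of GPOMDP, and show that this bias can be removed without sending the discount factor to one.

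## 1. Introduction

An agent that improves its policy by gradient ascent must estimate the gradient $\nabla\eta$ of its average reward from experience. In a partially observable Markov decision process (POMDP) it cannot see the state, so it cannot wait for a chosen state to recur or fit a value function to the states.

The GPOMDP algorithm of Baxter and Bartlett (2000) instead correlates rewards with a trace of past actions, discounted by a factor $\beta$. Their Theorems 3 and 4 say that its estimates converge to a vector $\nabla_\beta\eta$ satisfying

$$|\nabla\eta-\nabla_\beta\eta|\le C(B,R,n)\,\tau^*(1-\beta).\tag{1}$$

Here $\tau^*$ is the mixing time, $n$ is the number of states, and $B$ and $R$ bound the scores and rewards. They also report that about $\tau^*/(\epsilon^2(1-\beta)^2)$ steps bring the estimate within $\epsilon$ of its limit. Together these bounds ask for order $\tau^{*3}/\epsilon^4$ steps, times an unspecified function of $n$. They leave open how to choose $\beta$ automatically.

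Our first contribution is a sharp, higher-order form of (1). A cascade of $m$ traces has bias at most $2BR\min\{n,\sqrt{2\tau^*}\}\,(4\tau^*(1-\beta))^m$, while its variance bound grows only linearly in $m$.

Our second contribution is an extrapolation step. With $4n$ traces and a fixed discount factor, it converges to the true gradient at rate $T^{-1/2}$. The discount factor can be selected from the data at the cost of a constant factor.

Finally, we construct POMDPs on which no estimator does better. It follows that, for $\epsilon$ below a small constant multiple of $BRG$, the number of steps necessary and sufficient for root mean squared error $\epsilon$ is of order

$$\Big(\frac{BR\,\tau^*}{\epsilon}\Big)^2\min\Big\{n,\ \log\frac{BRG}{\epsilon}\Big\},\qquad G=\min\{n,\sqrt{\tau^*}\}.$$

## 2. Related Work

The finite-time analysis of GPOMDP is due to Bartlett and Baxter (2002), and Kakade (2001) studied the optima reached by following its biased gradient. Weaver and Tao (2001) and Greensmith et al. (2004) analyzed reward baselines, which we also use. Patel et al. (2024) avoid knowledge of the mixing time in an actor-critic method for fully observed processes.

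The closest recent guarantee we know without state observations is Theorem 1 of Johari et al. (2026), for a truncated policy gradient estimator. Their target is a treatment effect in a nonstationary system whose kernels contract by a factor $1-1/\tau$. Balancing their truncation and variance terms gives order $\tau^2(\log T)^2/T$. In our stationary setting, Theorem 1 replaces $(\log T)^2$ by at most $\min\{n,\log(2+T)\}$ and gives a matching lower bound. Hu and Wager (2023) found minimax rates for a different POMDP problem, off-policy evaluation, and tuned their estimator by Lepski's method.

Several ingredients come from earlier work:

- The expansion in powers of the matrix $Q$ in Section 5 is the Taylor expansion in the discount factor of Tang et al. (2021).
- The filter cascade is the gamma memory of de Vries and Principe (1992).
- The extrapolation is a constrained form of minimal polynomial extrapolation (Cabay & Jackson, 1976). Scieur et al. (2016) studied regularized forms.
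- The selection rule follows Goldenshluger and Lepski (2011).

What we add is the sharp bias and variance analysis, a proof that extrapolation amplifies the noise by only a universal constant, and the lower bound.

## 3. The Mathematical Framework

In state $i_t$ of a finite POMDP, the agent receives a reward $r(i_t)$ and an observation $y_t\sim\nu(i_t)$. It draws a control $u_t\sim\mu(\theta,y_t)$, where $\theta\in\mathbb R^K$, and the next state is $j$ with probability $p_{i_tj}(u_t)$. The states form a Markov chain with matrix $P=P(\theta)$. We exclude the trivial case of one state.

An *estimator* knows the policy and sees the observations, controls and rewards for $T$ steps at a fixed $\theta$. The starting state is arbitrary. We write $|\cdot|$ for the Euclidean norm and $\|X\|_p=(\mathbf E|X|^p)^{1/p}$.

**Assumption 1.** Each $P(\theta)$ has exactly one stationary distribution $\pi(\theta)$, and $|r(i)|\le R$ for all $i$.

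**Assumption 2.** The policy is differentiable, and $|\nabla\mu_u(\theta,y)|\le B\,\mu_u(\theta,y)$ for all $u,y,\theta$.

A bound $B_0$ on each coordinate, as in Baxter and Bartlett (2000), corresponds to $B=\sqrt K B_0$ in both our upper and our lower bounds.

The average reward is $\eta=\pi'r$. Let $\psi_t=\nabla\mu_{u_t}(\theta,y_t)/\mu_{u_t}(\theta,y_t)$ be the score, and let $\mathcal F_t$ be the full history up to and including $i_t$. For any function $\phi$ on the states,

$$\mathbf E[\psi_t\mid\mathcal F_t]=0,\qquad \mathbf E[\psi_t\,\phi(i_{t+1})\mid\mathcal F_t]=(\nabla P\,\phi)(i_t).$$

Let $d(t)$ be the largest $\ell_1$ distance between two rows of $P^t$. The mixing time is $\tau^*=\min\{t:d(t)\le e^{-1}\}$.

Our upper bounds need less than mixing. Put $\operatorname{sp}(\phi)=\max_{i,j}|\phi(i)-\phi(j)|$, and let $\kappa$ be the smallest number at least $1$ such that

$$\operatorname{sp}(\phi)\le\kappa\operatorname{sp}(\phi-P\phi)\quad\text{for all real }\phi.\tag{2}$$

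This is essentially the condition number of Seneta (1991). It is finite under Assumption 1, even for periodic chains, since $I-P$ is invertible modulo constants. Span inequalities such as (2) extend to vector-valued $\phi$ by projection on unit vectors.

We have $\operatorname{sp}(P^t\phi)\le\frac12d(t)\operatorname{sp}(\phi)$ and $\phi-P^t\phi=\sum_{k<t}P^k(\phi-P\phi)$. Taking $t=\tau^*$ gives

$$\kappa\le2\tau^*.$$

For $n\in\{2,3,\dots\}\cup\{\infty\}$ and $s\ge1$, define

$$G(s)=\min\{n,\sqrt s\},\qquad x(s)=\frac{TG(s)^2}{s^2},\qquad \ell(s)=\log(2+x(s)),$$

$$M(s)=\min\{n,\ell(s)\},\qquad \rho(s)=\min\Big\{G(s)^2,\ \frac{s^2M(s)}T\Big\}.$$

Throughout, $c$ and $C$ are positive universal constants, and $C_p$ depends only on $p$. Their values may change from line to line.

**Theorem 1.**

**(a)** *There is an estimator $\widehat\Delta_T$, depending only on $n,B,R,T$, with the following property. For every POMDP with at most $n$ states satisfying Assumptions 1 and 2, and every $\tau\ge\max\{1,\kappa/2\}$,*

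$$\mathbf E|\widehat\Delta_T-\nabla\eta|^2\le\|\widehat\Delta_T-\nabla\eta\|_4^2\le CB^2R^2\rho(\tau).$$

*In particular, this holds for every $\tau\ge\tau^*$.*

**(b)** *Let $n\ge16$, $\tau\ge28$ and $K,T\ge1$ be integers, with $n=\infty$ allowed. There are a policy class and two finite POMDPs, satisfying Assumptions 1 and 2, with at most $n$ states and $\tau^*(\theta)\le\tau$ for all $\theta$, such that at $\theta=0$ every estimator has mean squared error at least $cB^2R^2\rho(\tau)$ on one of them.*

Sections 4–7 prove (a), and Section 8 proves (b). By rescaling, we take $B=R=1$ in all proofs.

## 4. The Size of $\nabla\eta(\theta)$

Differentiating $\pi'P=\pi'$ gives

$$\nabla\pi'(I-P)=\pi'\nabla P.\tag{3}$$

Both $\nabla\pi'$ and $\nabla P$ annihilate constants. The following bound is the source of the factor $G$. Its dependence on $n$ is a differential form of the perturbation bound of O'Cinneide (1993).

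**Lemma 1.** *For every real function $v$ on the states, $|\nabla\pi'v|\le B\,G(\kappa)\operatorname{sp}(v)$.*

*Proof.* The Markov chain tree theorem (Leighton & Rivest, 1986) states that $\pi_i=w_i/\sum_jw_j$. Here $w_i$ is the sum, over spanning trees directed towards $i$, of the product of the transition probabilities on the edges. In particular, $\pi$ is differentiable. Assumption 2 gives $|\nabla p_{ij}|\le p_{ij}$, so $|\nabla w_i|\le(n-1)w_i$ when $n$ is finite. Hence

$$|\nabla\pi'v|=\frac{\big|\sum_i\nabla w_i\,(v(i)-\pi'v)\big|}{\sum_jw_j}\le n\operatorname{sp}(v).$$

For the other bound, solve $\phi-P\phi=v-\pi'v$, choosing the additive constant so that $|\phi|\le\kappa\operatorname{sp}(v)/2$. By (3), $\nabla\pi'v=\mathbf E_\pi[\psi_0(\phi(i_1)-P\phi(i_0))]$. The Cauchy–Schwarz inequality and stationarity give

$$|\nabla\pi'v|^2\le\pi'\big[\phi^2-(P\phi)^2\big]=\pi'\big[(\phi-P\phi)(\phi+P\phi)\big]\le\kappa\operatorname{sp}(v)^2.\qquad\square$$

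## 5. Approximating $\nabla\eta(\theta)$ to Higher Order

For $\beta\in[0,1)$, define the stochastic matrix

$$Q=(1-\beta)P(I-\beta P)^{-1}.$$

It satisfies $I-Q=(I-P)(I-\beta P)^{-1}$, and therefore $(I-P)Q=(1-\beta)P(I-Q)$. Stochastic matrices do not increase the span, so (2) gives

$$\operatorname{sp}(Q\phi)\le\min\{1,2\kappa(1-\beta)\}\operatorname{sp}(\phi).\tag{4}$$

Let $h$ solve $h-Ph=r-\eta$ with $\pi'h=0$. For $m\ge0$, put

$$V_m=(I-Q^m)h,\qquad \nabla^m_\beta\eta=\pi'\nabla P\,V_m.$$

Up to a constant, $V_1$ is the discounted value function $(I-\beta P)^{-1}r$. Thus $\nabla^1_\beta\eta$ is the limit $\nabla_\beta\eta$ of GPOMDP.

**Theorem 2.** *For all $\beta\in[0,1)$ and $m\ge0$, we have $\nabla\eta-\nabla_\beta^m\eta=\nabla\pi'Q^mr$, and*

$$|\nabla\eta-\nabla^m_\beta\eta|\le2BR\,G(\kappa)\min\{1,2\kappa(1-\beta)\}^m.$$

*Proof.* By (3), $\nabla^m_\beta\eta=\nabla\pi'(I-P)V_m=\nabla\pi'(I-Q^m)r$. Now apply Lemma 1 to $Q^mr$ and use (4). $\square$

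With $m=1$, the constant in (1) becomes $8BR\min\{n,\sqrt{2\tau^*}\}$. Theorem 5 shows that this is the right order.

## 6. Estimating $\nabla^m_\beta\eta(\theta)$

The trace of GPOMDP discards a fraction $1-\beta$ of its contents at each step. Algorithm 1 passes that fraction to a second trace, and so on.

> **Algorithm 1: CASCADE$(\beta,m)$.**
>
> 1. Set $z^1_0=\dots=z^m_0=0$.
> 2. At each step, set
> $$z^1_{t+1}=\beta z^1_t+\psi_t,\qquad z^j_{t+1}=\beta z^j_t+(1-\beta)z^{j-1}_t\quad(2\le j\le m).$$
> 3. With $Z^j_t=z^1_t+\dots+z^j_t$ and $\bar r=\frac1T\sum_{t<T}r(i_t)$, return
> $$\Delta^j_T=\frac1T\sum_{t<T}\big(r(i_t)-\bar r\big)Z^j_t\qquad(1\le j\le m).$$

Running sums suffice, so the storage is $O(mK)$. The value of $\Delta^j_T$ is the same for all $m\ge j$.

**Theorem 3.** *Suppose $4\kappa(1-\beta)\le1$ and $T\ge\kappa$. For $m\ge1$, put $H=m/(1-\beta)$. Then for every $p\ge2$,*

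$$\|\Delta^m_T-\nabla^m_\beta\eta\|_p\le C_pBR\sqrt\kappa\,\Big(\sqrt{H/T}+H/T\Big).$$

The proof uses Burkholder's inequality (Burkholder, 1988). For martingale differences $Y_t$ in a Euclidean space and $p\ge2$, the norms $\|\sum Y_t\|_p$ and $\|(\sum|Y_t|^2)^{1/2}\|_p$ agree up to a factor depending only on $p$. In particular, $\|\sum Y_t\|_p^2\le C_p\sum\|Y_t\|_p^2$.

Call a set of at most $\lceil\kappa\rceil$ consecutive times a *block*. When $T\ge\kappa$, the times $0,\dots,T-1$ split into at most $2T/\kappa$ blocks. Write $D_t(\phi)=\phi(i_{t+1})-P\phi(i_t)$, which is a martingale difference.

**Lemma 2.** *Let $\phi$ be real, with $\operatorname{sp}(\phi-P\phi)\le a$. For every block $I$,*

$$\Big\|\Big(\sum_{t\in I}D_t(\phi)^2\Big)^{1/2}\Big\|_p\le C_p\kappa a.\tag{5}$$

*If $T\ge\kappa$, and $\zeta_t$ is adapted with $\|\max_{t\in I}|\zeta_t|\|_{2p}\le A$ for every block $I$, then*

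$$\Big\|\sum_{t<T}\zeta_tD_t(\phi)\Big\|_p\le C_pAa\sqrt{\kappa T}.\tag{6}$$

*Proof.* The function $\phi-P\phi$ has $\pi$-mean zero, so it is bounded by $a$. The sum of $D_t(\phi)$ over $I$ equals $\sum_{t\in I}(\phi-P\phi)(i_t)$ plus a difference of two values of $\phi$. It is therefore bounded by $3\kappa a$, and Burkholder's inequality gives (5).

By Burkholder's, Minkowski's and Hölder's inequalities, the square of the left side of (6) is at most

$$C_p\sum_I\Big\|\max_{t\in I}|\zeta_t|\Big\|_{2p}^2\,\Big\|\Big(\sum_{t\in I}D_t(\phi)^2\Big)^{1/2}\Big\|_{2p}^2\le C_p\frac T\kappa A^2\kappa^2a^2.\qquad\square$$

*Proof of Theorem 3.* Write $Z_t=Z^m_t$ and $\Gamma=\nabla^m_\beta\eta$. Note that $H\ge4\kappa$, and that $Q$ at least halves the span.

*Step 1: the traces.* Let $L_j$ be the time of the $j$th success in independent trials with success probability $1-\beta$, so that $\mathbf EL_j\le H$. By induction, the coefficient of $\psi_s$ in $z^j_t$ is the probability of exactly $j-1$ successes in $t-1-s$ trials. Put $S_t=\sum_{0\le s<t}\psi_s$, with $S_t=0$ for $t\le0$. Then

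$$Z^j_t=\sum_{s<t}\Pr(L_j\ge t-s)\,\psi_s=\sum_l\Pr(L_j=l)\,(S_t-S_{t-l}).\tag{7}$$

Doob's and Burkholder's inequalities give $\|\max_{t\in I}|S_t-S_{t-l}|\|_p\le C_p\sqrt{l+\kappa}$ for each block $I$. Minkowski's and Jensen's inequalities then yield, for $j\le m$,

$$\big\|\max_{t\in I}|Z^j_t|\big\|_p+\big\|\max_{t\in I}|z^j_t|\big\|_p\le C_p\sqrt H.\tag{8}$$

*Step 2: a decomposition.* For $k\ge1$ put $U_k=\beta V_k+(1-\beta)V_{k-1}$. The identity $(I-\beta P)Q=(1-\beta)P$ gives $PU_k=V_k-(r-\eta)$. Define

$$\Phi_t=\sum_{j=1}^mz^j_t\,V_{m+1-j}(i_t).$$

Since $V_0=0$, the trace recursion gives

$$\Phi_{t+1}=\psi_tV_m(i_{t+1})+\sum_jz^j_t\,U_{m+1-j}(i_{t+1}).$$

Subtracting $\Phi_t$ and summing, we obtain

$$\sum_{t<T}(r(i_t)-\eta)Z_t=\sum_{t<T}\psi_tV_m(i_{t+1})+\sum_{t<T}\sum_jz^j_tD_t(U_{m+1-j})-\Phi_T.\tag{9}$$

*Step 3: the last two terms of (9).* Write $U_k=h-\tilde U_k$, where $\tilde U_k=(\beta Q^k+(1-\beta)Q^{k-1})h$. By (4), $\operatorname{sp}(\tilde U_k-P\tilde U_k)\le2^{2-k}$. The middle term of (9) is

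$$\sum_tZ_tD_t(h)-\sum_j\sum_tz^j_tD_t(\tilde U_{m+1-j}).$$

Applying (6) and (8) to each sum over $t$, and adding a geometric series, bounds its norm by $C_p\sqrt{\kappa HT}$.

Similarly, $\Phi_T=Z_Th(i_T)-\sum_jz_T^j\,Q^{m+1-j}h(i_T)$, and $|Q^kh|\le2^{1-k}\kappa$. Thus $\|\Phi_T\|_p\le C_p\kappa\sqrt H\le C_p\sqrt{\kappa HT}$.

*Step 4: the first term of (9).* Split

$$\psi_tV_m(i_{t+1})=\psi_t\,PV_m(i_t)+X_t,\qquad X_t=\psi_tD_t(V_m).$$

The first summands are martingale differences bounded by $4\kappa$. Their sum has norm at most $C_p\kappa\sqrt T$.

We have $\mathbf E[X_t\mid\mathcal F_t]=f(i_t)$, where $f=\nabla P\,V_m$ and $\pi'f=\Gamma$. Since $\operatorname{sp}(V_m-PV_m)\le4$, inequality (5) and Cauchy–Schwarz give, from any starting state and for any block,

$$\Big\|\sum_{t\in I}|X_t|\Big\|_p\le C_p\kappa^{3/2}.\tag{10}$$

Let $W$ solve $W-PW=f-\Gamma$. Let $Q_0$ be the matrix $Q$ for the discount factor $\beta_0=1-1/(4\kappa)$. Then $(I-Q_0)W=(I-\beta_0P)^{-1}(f-\Gamma)$, and $Q_0$ at least halves the span. Hence

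$$\operatorname{sp}(W)\le4\max_i\mathbf E_i\sum_{t\ge0}\beta_0^t|X_t|\le C\kappa^{3/2}.$$

The last inequality sums (10) over successive blocks, using $\beta_0^{\lceil\kappa\rceil}\le e^{-1/4}$.

The variables $N_t=X_t-\Gamma+W(i_{t+1})-W(i_t)$ are martingale differences. Lemma 1 gives $|\Gamma|\le4\sqrt\kappa$, so each block sum of the $N_t$ has norm at most $C_p\kappa^{3/2}$. Applying Burkholder's inequality to these block sums,

$$\Big\|\sum_{t<T}(X_t-\Gamma)\Big\|_p\le C_p\kappa^{3/2}\sqrt{T/\kappa}+\operatorname{sp}(W)\le C_p\kappa\sqrt T.$$

Altogether, the left side of (9) differs from $T\Gamma$ by at most $C_p\sqrt{\kappa HT}$ in norm.

*Step 5: the baseline.* Since $T(\bar r-\eta)=\sum_{t<T}D_t(h)+h(i_0)-h(i_T)$, inequality (6) gives $\|\bar r-\eta\|_{2p}\le C_p\sqrt{\kappa/T}$. By (7), $\sum_{t<T}Z_t$ is a combination of the $\psi_s$ with deterministic weights in $[0,H]$. Hence $\|\frac1T\sum_{t<T}Z_t\|_{2p}\le C_pH/\sqrt T$. Replacing $\eta$ by $\bar r$ therefore changes the estimate by at most $C_p\sqrt\kappa\,H/T$ in norm. $\square$

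## 7. Extrapolation and Tuning Algorithms

Theorems 2 and 3 call for about $\log T$ traces. We first show that $4n$ traces always suffice, and then choose $\beta$ from the data.

### 7.1 Removing the Bias

As a function of $m$, the bias obeys a linear recurrence of order $n$. The data need not identify this recurrence. It is enough to find any recurrence with small coefficients that fits the first terms.

> **Algorithm 2: EXTRAPOLATE$(\beta,n)$.**
>
> 1. Run CASCADE$(\beta,4n)$. Set $\Delta^0_T=0$ and $\hat\delta_j=\Delta^{j+1}_T-\Delta^j_T$.
> 2. Among $a\in\mathbb R^n$ with $\sum_l|a_l|\le2^{-n}$, let $\hat a$ be the least-norm minimizer of
> $$\max_{0\le j<n}\Big|\hat\delta_{j+2n}-\sum_{l=0}^{n-1}a_l\hat\delta_{j+l}\Big|.$$
> 3. Return
> $$\Delta^*_T=\frac{\Delta_T^{4n}-\sum_l\hat a_l\Delta_T^{2n+l}}{1-\sum_l\hat a_l}.$$

Step 2 is a convex problem in $n$ variables.

**Theorem 4.** *Suppose the POMDP has at most $n<\infty$ states and $32\kappa(1-\beta)\le1$. Put $H=n/(1-\beta)$. For $T\ge\kappa$ and $p\ge2$,*

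$$\|\Delta^*_T-\nabla\eta\|_p\le C_pBR\sqrt\kappa\,\Big(\sqrt{H/T}+H/T\Big).$$

*Moreover, with $\beta$ fixed, $\Delta^*_T\to\nabla\eta$ with probability 1.*

**Lemma 3.** *Let $\chi$ be a real monic polynomial of degree $n$ whose complex roots have modulus at most $1/16$. For $k\ge2n$, the coefficients of the remainder of $x^k$ modulo $\chi$ have absolute sum at most $(2/3)^k$.*

*Proof.* Let the roots be $\lambda_1,\dots,\lambda_n$, with multiplicity. Newton's interpolation formula writes the remainder as $\sum_{l<n}c_l\prod_{i\le l}(x-\lambda_i)$. Here $c_l$ is the sum of the $\binom kl$ monomials of degree $k-l$ in $\lambda_1,\dots,\lambda_{l+1}$. Since $k-l\ge k/2$, the absolute sum of the coefficients is at most

$$\sum_{l<n}\binom kl16^{-(k-l)}\Big(\frac{17}{16}\Big)^l\le2^{-k}\Big(\frac14+\frac{17}{16}\Big)^k\le\Big(\frac23\Big)^k.\qquad\square$$

*Proof of Theorem 4.* By (4), $Q$ acts on functions modulo constants with norm at most $1/16$. Let $\chi=\sum_l\chi_lx^l$ be the characteristic polynomial of this action, multiplied by a power of $x$ to have degree $n$. Lemma 3 applies to it.

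Say that a sequence of vectors $(v_j)$ *obeys* $\chi$ if $\sum_l\chi_lv_{j+l}=0$ for all $j\ge0$. For such a sequence, $v_{j+k}$ is the combination of $v_j,\dots,v_{j+n-1}$ whose coefficients are those of $x^k$ modulo $\chi$.

Put $e_j=\nabla\eta-\nabla^j_\beta\eta=\nabla\pi'Q^jr$. This sequence tends to zero, and it obeys $\chi$ by the Cayley–Hamilton theorem. Hence so do

$$\delta_j=e_j-e_{j+1}\qquad\text{and}\qquad F_j(a)=\delta_{j+2n}-\sum_{l<n}a_l\delta_{j+l},$$

for every $a$. Let $a^*$ be the coefficient vector of $x^{2n}$ modulo $\chi$. It is feasible in step 2 by Lemma 3, and $F_j(a^*)=0$ for all $j$.

Let $\xi_j=|\Delta^j_T-\nabla^j_\beta\eta|$ and $\xi=\max_{j\le4n}\xi_j$. For feasible $a$ and $j<n$, replacing $\delta$ by $\hat\delta$ changes $F_j(a)$ by at most $3\xi$. Comparing $\hat a$ with $a^*$ gives

$$\max_{j<n}|F_j(\hat a)|\le6\xi.$$

Since $F_j(\hat a)$ obeys $\chi$, Lemma 3 gives $|F_k(\hat a)|\le6\xi(2/3)^k$ for all $k\ge2n$. Summing these terms,

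$$\Big|e_{4n}-\sum_l\hat a_le_{2n+l}\Big|=\Big|\sum_{k\ge2n}F_k(\hat a)\Big|\le18\cdot2^{-n}\xi.$$

The definition of $\Delta^*_T$ gives

$$\begin{aligned}\Big(1-\sum_l\hat a_l\Big)(\Delta_T^*-\nabla\eta)={}&(\Delta^{4n}_T-\nabla_\beta^{4n}\eta)-\sum_l\hat a_l(\Delta_T^{2n+l}-\nabla_\beta^{2n+l}\eta)\\&-\Big(e_{4n}-\sum_l\hat a_le_{2n+l}\Big).\end{aligned}$$

The scalar factor on the left is at least $1/2$. Therefore

$$|\Delta^*_T-\nabla\eta|\le2\xi_{4n}+38\cdot2^{-n}\sum_{j=1}^{4n}\xi_j.$$

As $n2^{-n}$ is bounded, Theorem 3 gives the moment bound. Almost sure convergence follows from the case $p=4$ and the Borel–Cantelli lemma. $\square$

### 7.2 Choosing the Discount Factor

We run one estimator for each dyadic guess $s$ of $\kappa$, all on the same path, and compare the results.

> **Algorithm 3: SELECT.**
>
> 1. Given: estimates $E_s$ and thresholds $\omega(s)>0$ on a finite grid $\{1,2,4,\dots,s_{\max}\}$.
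> 2. Set $A(s)=\max_{s'\ge s}\big(|E_s-E_{s'}|-\omega(s')\big)_+$.
> 3. Return $E_{\hat s}$, where $\hat s$ is the smallest minimizer of $A(s)+\omega(s)$.

Rules of this kind often lose a logarithm. Here they do not, because the factor $\sqrt\kappa$ in Theorems 3 and 4 involves the true $\kappa$ even when the guess is too large.

**Lemma 4.** *Let $s_0$ be a grid point. Suppose that for all grid points $s\ge s_0$,*

$$\omega(s)\le(s/s_0)^{3/2}\omega(s_0),\qquad\|E_s-\nabla\eta\|_{14}\le C\omega(s)\sqrt{s_0/s}.$$

*Then $\|E_{\hat s}-\nabla\eta\|_4\le C'\omega(s_0)$, where $C'$ depends only on $C$.*

*Proof.* For $s\le s'$ we have $|E_s-E_{s'}|\le A(s)+\omega(s')$. Whichever of $\hat s$ and $s_0$ is larger, it follows that

$$|E_{\hat s}-E_{s_0}|\le A(\hat s)+\omega(\hat s)+A(s_0)+\omega(s_0)\le2A(s_0)+2\omega(s_0).$$

Write $Y_s=|E_s-\nabla\eta|$. Then $A(s_0)\le Y_{s_0}+\max_{s\ge s_0}(Y_s-\omega(s))_+$, and

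$$\mathbf E(Y_s-\omega(s))_+^4\le\frac{\mathbf EY_s^{14}}{\omega(s)^{10}}\le C^{14}\omega(s)^4\Big(\frac{s_0}s\Big)^7\le C^{14}\omega(s_0)^4\,\frac{s_0}s.$$

Summing over the dyadic $s\ge s_0$ proves the lemma. $\square$

*Proof of Theorem 1(a).* The functions $x(s)$ and $M(s)$ are nonincreasing, with $x(1)=T$ and $x(s)\le T/s$. Take as the grid the powers of two with $x(s)\ge1$. On the grid, $s\le T$ and $M(s)\ge1$.

For each grid point let $\beta_s=1-1/(32s)$, and compute:

- the output of EXTRAPOLATE$(\beta_s,n)$, if $n\le\ell(s)$;
- the output $\Delta^m_T$ of CASCADE$(\beta_s,m)$ with $m=\lceil\ell(s)\rceil$, otherwise.

Let $E_s$ be the projection of this vector onto the ball of radius $2G(s)$ about the origin. Let $\widehat\Delta_T$ be the output of SELECT with $\omega(s)=s\sqrt{M(s)/T}$.

Consider a grid point $s\ge\kappa$. By Lemma 1 the ball contains $\nabla\eta$, so projection does not increase the error. In both cases

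$$H\le64sM(s)\le64s\log(2+T/s)\le128T.$$

The bounds of Theorems 3 and 4 are therefore at most $C_p\omega(s)\sqrt{\kappa/s}$. In the second case there is also a bias. By Theorem 2 it is at most

$$2G(s)\Big(\frac\kappa{16s}\Big)^m\le\frac{2\kappa}s\,G(s)e^{-\ell(s)}\le\frac{2\kappa}s\,\frac{G(s)}{\sqrt{x(s)}}\le\frac{2\kappa}s\,\omega(s).$$

Let $s_0$ be the power of two in $[2\tau,4\tau)$, so that $s_0\ge\kappa$.

If $x(s_0)\ge1$, Lemma 4 bounds the error by $C\omega(s_0)$. We have $\omega(s_0)^2\le16\tau^2M(\tau)/T$, and also

$$\omega(s_0)^2=G(s_0)^2M(s_0)/x(s_0)\le2G(s_0)^2\le8G(\tau)^2.$$

Thus $\omega(s_0)^2\le16\rho(\tau)$.

If $x(s_0)<1$, every grid point is below $s_0$. The projections then bound the error by $4G(s_0)\le8G(\tau)$. Also $x(\tau)\le16x(s_0)<16$, so

$$\rho(\tau)=G(\tau)^2\min\{1,M(\tau)/x(\tau)\}\ge cG(\tau)^2.\qquad\square$$

This estimator stores $O(K\log^2(2+T))$ numbers. If no bound on the number of states is known, one may take $n=\infty$. Alternatively, one may keep the rate $T^{-1/2}$ and accept a larger constant.

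**Corollary 1.** *There is an estimator depending only on $B,R,T$ with the following property. For every POMDP with $n<\infty$ states satisfying Assumptions 1 and 2, put $N=\max\{n,\kappa\}$. For $T\ge4N^2$, the error has $L^4$ norm at most $CBR\,N^{3/2}/\sqrt T$. The estimates converge to $\nabla\eta$ with probability 1.*

*Proof.* Use the powers of two with $s^2\le T$. Let $E_s$ be the output of EXTRAPOLATE$(\beta_s,s)$, and let $\omega(s)=s^{3/2}/\sqrt T$. For $s\ge N$, Theorem 4 gives $\|E_s-\nabla\eta\|_{14}\le C\omega(s)\sqrt{\kappa/s}$. Apply Lemma 4 with $s_0\in[N,2N)$, and then the Borel–Cantelli lemma. $\square$

## 8. A Hard Example

In our example, the controls move a hidden counter at a hidden time. The result affects the reward after a hidden delay. The counter produces the factor $G$, and the number of possible delays produces the factor $M$.

### 8.1 The Environment

There is one observation and there are two controls, $u=\pm1$, with

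$$\mu_u(\theta)=\frac{e^{u\theta/2}}{2\cosh(\theta/2)}.$$

Assumption 2 holds with $B=1$, and $\psi_t=u_t/2$ at $\theta=0$. For general $K$, replace $\theta$ by $(\theta_1+\dots+\theta_K)/\sqrt K$.

Write $G=G(\tau)$. Fix an integer $1\le m\le n/16$ and a number $0\le\varepsilon\le8^{-m}$, and put

$$\lambda=7/\tau,\qquad g=\Big\lfloor\min\big\{n/16,\sqrt{\tau/28}\big\}\Big\rfloor.$$

Then $g\ge\max\{1,G/32\}$ and $\lambda g^2\le1/4$.

A state consists of a sign, which is the reward, and a phase. The phase is one of the following:

- *idle*;
- a *counter* $w\in\{-g,\dots,g\}$;
- a *message* $(b,j)$, with $b=\pm1$ and $1\le j\le m$;
- *spent*.

There are $4g+4m+6\le n$ states. The process starts idle, with sign $+1$.

Each step is independently a *tick* with probability $\lambda$. On any other step the sign is unchanged, an idle phase becomes counter $0$ with probability $\lambda$, and a counter with $|w|<g$ moves to $w+u_t$. All other phases stay as they are.

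At a tick, a fair coin is tossed.

- **Tails.** The new sign is fair. A counter $w$ becomes a message $(b,1)$, where $b$ is a random sign with mean $w/g$. An idle phase is treated as $w=0$. A message $(b,j)$ becomes $(b,j+1)$, or becomes spent if $j=m$. A spent phase stays spent.
- **Heads.** The phase becomes idle. The new sign has mean $\varepsilon2^jb$ if the phase was $(b,j)$, and is fair otherwise.

Since $\varepsilon2^m\le1/4$, each of the two idle states is reached in one step with probability at least $3\lambda/16$, from every state and under either control. Thus Assumption 1 holds, and $d(\tau)\le2e^{-3\lambda\tau/8}<e^{-1}$ for every $\theta$.

### 8.2 The Gradient

*Epoch* $k$ consists of the non-tick steps between ticks $k-1$ and $k$. Its length $N$ satisfies $\Pr(N\ge l)=(1-\lambda)^l$. For every epoch, define $W_k$ to be the counter value it would produce if it began idle, with $W_k=0$ if the counter does not start. This uses an independent starting index $S$ with $\Pr(S=s)=\lambda(1-\lambda)^{s-1}$. The counter can move on steps $S+1,\dots,N$ of the epoch.

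Let $\mathcal G$ be generated by all the tick times and controls, and put $a_k=\mathbf E[W_k/g\mid\mathcal G]$. At $\theta=0$ the $a_k$ are independent and identically distributed, have mean zero, and are bounded by $1$.

Let $X_k$ be the sign drawn at tick $k$. Let $A_k$ be the length of the run of tails ending at tick $k$, with $A_0=0$. When $A_{k-1}=j\in\{1,\dots,m\}$, the phase just before tick $k$ is a message $(b,j)$ created from epoch $k-j$.

**Lemma 5.** *At $\theta=0$, we have $\nabla\eta\ge\varepsilon mg/48$, with $\nabla\eta=0$ when $\varepsilon=0$. Also $\mathbf Ea_k^2\le2\lambda g^2$.*

*Proof.* The sign $X_k$ is held for a time independent of $X_k$, and $\Pr(A_k=j)=2^{-j-1}$ for $k>j$. Hence

$$\eta(\theta)=\lim_k\mathbf E_\theta X_k=\sum_{j=1}^m2^{-j-1}\cdot\frac12\cdot\varepsilon2^j\,\frac{\mathbf E_\theta W_1}g=\frac{\varepsilon m}{4g}\,\mathbf E_\theta W_1.$$

Let $\Lambda\le N$ be the number of moves the counter makes. Wald's identity gives $\mathbf E_\theta W_1=\tanh(\theta/2)\,\mathbf E_\theta\Lambda$. The last expectation is continuous in $\theta$ by dominated convergence. So $\nabla\eta(0)=\varepsilon m\,\mathbf E_0\Lambda/(8g)$.

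The exit time $\sigma$ of simple random walk from $(-g,g)$ has $\mathbf E\sigma=g^2$ and $\mathbf E\sigma^2=(5g^4-2g^2)/3\le2g^4$. We have $\Pr(S\le N)=(1-\lambda)/(2-\lambda)\ge1/3$, and on this event $N-S$ has the law of $N$. Therefore

$$\mathbf E_0\Lambda\ge\frac13\sum_{l\ge1}\Pr(\sigma\ge l)(1-\lambda)^l\ge\frac13\big(\mathbf E\sigma-\lambda\mathbf E\sigma^2\big)\ge\frac{g^2}6.$$

For the second claim, let $W^{(s)}$ be the value of $W_1$ when $S=s$. Each $W^{(s)}$ is a sum of controls multiplied by predictable indicators. Hence $\mathbf E[W^{(s)}W^{(s')}]$ is the expected number of steps on which both counters move. This is at most $\mathbf E(\sigma-|s-s'|)_+$. Since $\Pr(S=s')\le\lambda$ and $\sum_{l\in\mathbb Z}(\sigma-|l|)_+=\sigma^2$,

$$g^2\,\mathbf Ea_1^2=\sum_{s,s'}\Pr(S=s)\Pr(S=s')\,\mathbf E[W^{(s)}W^{(s')}]\le\lambda\mathbf E\sigma^2\le2\lambda g^4.\qquad\square$$

### 8.3 The Information in a Sample Path

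Fix $\theta=0$, and write $\mathbf P_\varepsilon$ for the law of the process. The law of the ticks and controls does not depend on $\varepsilon$. Under $\mathbf P_0$, the $X_k$ are independent fair signs given $\mathcal G$.

**Lemma 6.** *On the information $(\mathcal G,X_1,\dots,X_{k_0})$, the Kullback–Leibler divergence $\mathrm{KL}(\mathbf P_\varepsilon\|\mathbf P_0)$ is at most $2k_0\varepsilon^2m\lambda g^2$.*

*Proof.* Work under $\mathbf P_\varepsilon$. Given $\mathcal G$ and the coins, different messages are independent, and each influences at most one sign. So the $X_k$ are conditionally independent. The conditional mean of $X_k$ is $\varepsilon2^ja_{k-j}$ if coin $k$ is heads and $A_{k-1}=j\in\{1,\dots,m\}$, and is zero otherwise.

Put $\alpha_k(j)=\Pr(A_k=j\mid\mathcal G,X_1,\dots,X_k)$. Then

$$\bar X_k:=\mathbf E[X_k\mid\mathcal G,X_1,\dots,X_{k-1}]=\frac\varepsilon2\sum_{j=1}^{\min\{m,k-1\}}2^j\alpha_{k-1}(j)\,a_{k-j}.$$

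Let $\gamma=\varepsilon2^m\le4^{-m}\le1/(4m^2)$. Then $|\bar X_k|\le\gamma/2$. With $y=X_k\bar X_k$, Bayes' rule gives

$$\alpha_k(j+1)=\frac{\alpha_{k-1}(j)}2\cdot\frac1{1+y},\qquad\alpha_k(0)=\frac12\cdot\frac{1+2y}{1+y}.$$

Setting $y=0$ gives the recursion for the unconditional probabilities. So for $j\le\min\{m,k\}$, the ratio $\alpha_k(j)/\Pr(A_k=j)$ is a product of at most $m+1$ factors, each within $\gamma$ of $1$. It differs from $1$ by at most

$$(1+\gamma)^{m+1}-1\le4m\gamma\le1/m.$$

The deterministic weights $c_j=2^j\Pr(A_{k-1}=j)$ lie in $[0,1]$. Since the $a_k$ are independent and centered,

$$\|\bar X_k\|_2\le\frac\varepsilon2\Big(\Big\|\sum_jc_ja_{k-j}\Big\|_2+\frac1m\sum_j\|a_{k-j}\|_2\Big)\le\varepsilon\sqrt m\,\|a_1\|_2.$$

A sign with mean $v$ has divergence at most $v^2$ from a fair sign. The chain rule and Lemma 5 complete the proof. $\square$

*Proof of Theorem 1(b).* Write $x=x(\tau)$, and choose

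$$m=\min\big\{\lfloor n/16\rfloor,\ \max\{1,\lfloor\log_{64}x\rfloor\}\big\},\qquad\varepsilon=\min\Big\{8^{-m},\ \frac1{8\lambda g\sqrt{mT}}\Big\}.$$

We compare this POMDP with the one having $\varepsilon=0$.

Let $k_0=\lfloor8\lambda T\rfloor$. By Markov's inequality, more than $k_0$ ticks occur in $T$ steps with probability at most $1/8$. Outside this $\mathcal G$-measurable event, the data are determined by $(\mathcal G,X_1,\dots,X_{k_0})$. Lemma 6 bounds the divergence on that information by $1/4$. By Pinsker's inequality, the two laws of the data are within total variation distance $\sqrt{1/8}+1/8<1/2$.

The two gradients differ by some $D\ge\varepsilon mg/48$. For any value of the estimate, the two squared errors sum to at least $D^2/2$. Integrating against the minimum of the two laws shows that one mean squared error is at least

$$\frac{D^2}8\ge c\min\Big\{m^2g^264^{-m},\ \frac m{\lambda^2T}\Big\}\ge c\,mG^2\min\{64^{-m},1/x\}.$$

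If $x<64$, then $m=1$ and this is at least $cG^2$. If $x\ge64$, then $64^m\le x$ and $m\ge cM(\tau)$, so it is at least $cM(\tau)G^2/x=c\tau^2M(\tau)/T$. In both cases it is at least $c\rho(\tau)$. $\square$

### 8.4 The Bias of GPOMDP

The same environment shows that Theorem 2 is sharp for a single trace.

**Theorem 5.** *For integers $n\ge16$ and $\tau\ge28$, there is a POMDP with at most $n$ states and $\tau^*\le\tau$ such that, at $\theta=0$ and for every $\beta\in[0,1)$,*

$$|\nabla\eta-\nabla_\beta\eta|\ge cBR\min\{n,\sqrt\tau\}\min\{1,\tau(1-\beta)\}.$$

*Proof.* Take $m=1$ and $\varepsilon=1/8$, so that $\nabla\eta\ge cG$ by Lemma 5. Put $q_k=\mathbf E_\pi[\psi_0r(i_k)]$. This sequence is summable by geometric mixing, and

$$\nabla_\beta\eta=\sum_{k\ge1}\beta^{k-1}q_k,\qquad\nabla\eta=\sum_{k\ge1}q_k.$$

The next sign does not depend on the current control, so $q_1=0$. Also $Pr=(1-\lambda)r+v$, where $v=\lambda\varepsilon b$ in phase $(b,1)$ and $v=0$ elsewhere. Thus $q_{k+1}=(1-\lambda)q_k+v_k$, with $v_k=\mathbf E_\pi[\psi_0v(i_k)]$.

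We claim that $v_k\ge0$. Condition on $i_0$, the ticks, the coins and the counter starts. These determine whether a message is present at time $k$. A message already present at time $0$ is independent of $u_0$. Any other message has conditional mean $W/g$ given the controls, where $W$ is a constant plus $\sum_{t\ge0}u_tI_t$, with predictable $I_t\in\{0,1\}$. Then $\mathbf E[u_0W]=I_0\ge0$, which proves the claim.

It follows that

$$(1-\beta(1-\lambda))\,\nabla_\beta\eta=\sum_{k\ge1}\beta^kv_k\le\sum_{k\ge1}v_k=\lambda\nabla\eta.$$

Rearranging, and using $\lambda=7/\tau\le1/4$,

$$\nabla\eta-\nabla_\beta\eta\ge\frac{(1-\lambda)(1-\beta)}{\lambda+(1-\lambda)(1-\beta)}\,\nabla\eta\ge cG\min\{1,\tau(1-\beta)\}.\qquad\square$$

Taking $\tau\ge n^2$ shows that, for $n\ge16$, the best constant $C(B,R,n)$ in (1) is of order $nBR$.

## 9. Conclusion

We have determined the minimax error of gradient estimation from one path of a POMDP, jointly in the number of states, the mixing time and the path length. With a bounded number of hidden states, the true gradient can be estimated at rate $T^{-1/2}$, even when the model cannot be identified. With no such bound, the worst-case mean squared error contains exactly one logarithmic factor. Knowing the mixing time helps by at most a constant factor.

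We have not optimized the constants or tested the algorithms experimentally. We do not claim that the factor $N^{3/2}$ in Corollary 1 is optimal, and the cost of adapting to an unknown number of states remains to be found. Our lower bound concerns data collected under the policy being evaluated. It would be useful to know how much an agent can gain by varying its policy while it estimates the gradient.
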